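# Uniform Input-to-State Stability under Arbitrarily Frequent Volume-Preserving Jumps: First Integrals and Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which jump maps can be compensated by some flow when impulses may occur arbitrarily often. We consider time-invariant impulsive systems whose jumps are volume-preserving homeomorphisms. In any dimension, weak input-to-state stability (ISS) under a maximum dwell time is equivalent to weak ISS over all impulse-time sequences. Both are equivalent to the existence of an upper semicontinuous Lyapunov function that the jumps conserve above an input-dependent level. For input-free planar twist maps with invariant circles near the origin and near infinity, we answer the question exactly. A single flow can give strong ISS over every uniformly incrementally bounded class of sequences if and only if invariant circles foliate the punctured plane. A flow can give weak ISS uniformly over all sequences if and only if this foliation exists and is rectifiable. A $C^1$ example shows that the two conditions differ.

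## I. Introduction

An impulsive system combines a differential equation with a map that resets the state at prescribed instants. Its input-to-state stability (ISS) is usually established by weighing the effects of flows and jumps on a Lyapunov function against the frequency of the impulses [2], [3].

Mancilla-Aguilar and Haimovich [1] distinguish *weak* ISS, where the transient decays with elapsed time, from *strong* ISS, where it also decays with the number of jumps. They prove that the two agree on uniformly incrementally bounded (UIB) classes of sequences. The distinction therefore concerns impulses of unbounded frequency. These occur in the class of sequences with a maximum dwell time and in the harmonic sequence $\tau_k=1+\frac12+\dots+\frac1k$ of [1, Example 1].

Weak ISS over all sequences holds if some Lyapunov function decreases along flows and does not increase at jumps [1, Theorem 4.1], [4, Theorem 4.1]. Weak stability can fail to be robust [5]. Converse Lyapunov theorems are available for hybrid systems [6], for impulsive switched systems through time-varying functions [7], and under average dwell time [8]. All these works take both the flow and the jump map as given. The following question does not seem to have been asked.

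*For which jump maps does there exist a flow that withstands arbitrarily frequent impulses?*

For weak ISS over all sequences, the jump map must be Lyapunov stable. For a linear map $J$ this is enough: take $\dot x=-x+u$ and the norm $\sup_{k\ge0}|J^k\xi|$. We show that for nonlinear maps it is not enough, whatever the flow. We study volume-preserving jumps, for which strong ISS is impossible outside UIB classes (Proposition 2.2). The results are as follows.

- In any dimension, weak ISS under a maximum dwell time is equivalent to a conservation law for the jumps (Theorem 3.1).
- For $C^1$ data, stable jumps and under a rank condition, ISS for each minimum dwell time separately already forces a first integral (Theorem 3.4).
- For planar twist maps satisfying Assumption 1, some flow withstands every UIB class if and only if the map is integrable (Theorem 4.3). Some flow withstands all sequences uniformly if and only if the map is rectifiably integrable (Theorem 4.4). In both cases, if any flow works then a radial damping works.
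- These two conditions differ for $C^1$ maps (Theorem 4.5).

Several tools come from other areas. Theorem 3.4 combines the use of recurrence in controllability [9] with Geroch's volume function [10]. The twist-map arguments use the variational setting of Aubry–Mather theory [11] and sub- and supersolutions in the manner of Angenent [12]. The closest result we know is that of Qin and Wang [13], who characterize invariant circles by the vanishing of a constant depinning force. Lemma 5.2 extends the pinning direction, for rational rotation numbers, to perturbations that depend on state and time. Continuous and Lipschitz integrability of twist maps are studied in [14].

Section II describes the systems and stability properties. Section III gives the results valid in any dimension, and Section IV those for twist maps. Section V contains the longer proofs and Section VI the conclusions.

**Notation.** $|\xi|$ is the Euclidean norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1]; in particular, $\beta(\cdot,t)\in\mathcal K_\infty$ when $\beta\in\mathcal{KL}$. An open set is *regular* if it equals the interior of its closure. The partial derivatives of a function $S$ of two variables are $S_1$ and $S_2$.

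## II. Impulsive Systems with Conservative Jumps

### A. Systems and impulse-time sequences

Consider
$$
\begin{aligned}
\dot x(t)&=f(x(t),u(t)), && t\notin\gamma,\\
x(t)&=G(x(t^-),u(t)), && t\in\gamma,
\end{aligned}\tag{1}
$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Inputs and solutions are as in [1], where $G(\xi,\mu)$ is written $\xi+g(\xi,\mu)$. Solutions are right-continuous and do not jump at their initial time.

A *flow map* is a locally Lipschitz $f$ with $f(0,0)=0$. We assume $G(0,0)=0$. We write $f_0=f(\cdot,0)$ and $G_0=G(\cdot,0)$, and denote the flow of $f_0$ by $\Phi_t$.

We call $G$ *conservative* if each $G(\cdot,\mu)$ is a homeomorphism of $\mathbb R^n$ that preserves Lebesgue measure. We call it *stable* if there is $\sigma\in\mathcal K_\infty$ with $|G_0^k(\xi)|\le\sigma(|\xi|)$ for all $\xi$ and $k\ge0$. A *first integral* is a function $V$ with $V\circ G_0=V$.

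Let $\Gamma$ be the set of strictly increasing sequences $\gamma=\{\tau_k\}\subset(0,\infty)$ without finite limit points. The *gaps* of $\gamma$ are the numbers $\tau_{k+1}-\tau_k$, where $\tau_0=0$. The class $\Gamma_\theta$ consists of the sequences with all gaps at least $\theta$. The class $\Gamma^\theta$ consists of the infinite sequences with all gaps at most $\theta$.

Let $n^\gamma_{(s,t]}$ count the points of $\gamma$ in $(s,t]$. A class $\mathcal S\subset\Gamma$ is *UIB* if there is a continuous nondecreasing $\phi$ with $n^\gamma_{(s,t]}\le\phi(t-s)$ for all $\gamma\in\mathcal S$ and $t>s\ge0$.

### B. Stability definitions

Put $\|u\|_\gamma=\max\{\|u\|_\infty,\sup_{t\in\gamma}|u(t)|\}$, where $\|u\|_\infty$ is the essential supremum.

**Definition 2.1.** System (1) is *weakly ISS over* $\mathcal S$ if there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$ such that
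$$
|x(t)|\le\max\{\beta(|x(t_0)|,t-t_0),\ \rho(\|u\|_\gamma)\}\tag{2}
$$
along every solution, for all $\gamma\in\mathcal S$, all $t_0\ge0$ and all inputs. It is *strongly ISS over* $\mathcal S$ if this holds with $t-t_0+n^\gamma_{(t_0,t]}$ in place of $t-t_0$.

### C. Consequences of volume preservation

Over UIB classes, weak and strong ISS are equivalent [1, Proposition 2.3]. Over other classes, conservative jumps allow only the weak property.

**Proposition 2.2.** *If $G$ is conservative and (1) is strongly ISS over $\mathcal S$, then $\mathcal S$ is UIB.*

*Proof.* Zero-input solutions starting in the unit ball stay in a ball on which $f_0$ has some Lipschitz constant $L$. In one unit of time, the volume of the set of these solutions is therefore multiplied by at least $e^{-nL}$. Hence $e^{-L}\le\beta(1,1+n^\gamma_{(t_0,t_0+1]})$. This bounds $n^\gamma_{(t_0,t_0+1]}$ by a constant $N$, and $\phi(s)=N(s+1)$ works. ∎

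We also need Poincaré recurrence in the following form.

**Lemma 2.3.** *If $G$ is conservative and stable and $O\ne\emptyset$ is open, then $G_0^k(O)\cap O\neq\emptyset$ for arbitrarily large $k$.*

*Proof.* We may take $O$ bounded. For any $p\ge1$, the sets $G_0^{jp}(O)$, $j\ge0$, lie in one ball and have equal positive measure. Two of them must meet, and $G_0$ is injective. ∎

## III. Main Result

**Theorem 3.1.** *Let $G$ be conservative. The following are equivalent.*

a) *System (1) is weakly ISS over $\Gamma^\theta$ for some $\theta>0$.*

b) *System (1) is weakly ISS over $\Gamma$.*

c) *There are an upper semicontinuous $V:\mathbb R^n\to\mathbb R_{\ge0}$ and $\phi_1,\phi_2,\chi\in\mathcal K_\infty$ such that, for all $\xi$ and $\mu$,*
$$
\phi_1(|\xi|)\le V(\xi)\le\phi_2(|\xi|),\tag{3}
$$
$$
\max\{V(G(\xi,\mu)),\chi(|\mu|)\}=\max\{V(\xi),\chi(|\mu|)\},\tag{4}
$$
*and every solution of $\dot x=f(x,u)$ satisfies*
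$$
V(x(t))\le\max\{e^{-t}V(x(0)),\ \chi(\|u\|_\infty)\}.\tag{5}
$$

Condition (4) is an equality. Above the level $\chi(|\mu|)$, jumps conserve $V$ exactly, and $V$ is a first integral. The equivalence of a) and b) shows that requiring conservative impulses to be frequent gains nothing. This also applies to the reverse average dwell-time classes of [1], since each contains some $\Gamma^\theta$.

For the proof, a *path* is a finite succession of flow arcs and jumps, each with its own input. Any order is allowed, including consecutive jumps. Its *duration* is its total flow time.

**Lemma 3.2.** *Let $G$ be conservative and let (2) hold over $\Gamma^\theta$. Then $G$ is stable and $\dot x=f(x,u)$ is forward complete. Every path from $\xi$ to $\zeta$, of duration $T$ and with inputs bounded by $b$, satisfies*
$$
|\zeta|\le\max\{\beta(|\xi|,T),\rho(b)\}.\tag{6}
$$

*Proof.* Estimate (2) excludes escape during a gap of length $\theta$, so time invariance gives forward completeness. Letting the first $k$ gaps tend to zero in (2) gives $|G_0^k(\xi)|\le\beta(|\xi|,0)$. Thus $G$ is stable.

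Fix the inputs of the path and write it as $\Psi_N\circ\dots\circ\Psi_1$, where each $\Psi_j$ is a jump or an arc of length at most $\theta/2$. These maps are continuous and open on $\mathbb R^n$. Given open neighborhoods $O$ of $\xi$ and $O'$ of $\zeta$, put $O_0=O\cap(\Psi_N\circ\dots\circ\Psi_1)^{-1}(O')$. By Lemma 2.3 we can successively choose $k_j\ge1$ such that
$$
O_j:=\Psi_j(O_{j-1})\cap G_0^{k_j}\big(\Psi_j(O_{j-1})\big)\ne\emptyset .
$$
Since $O_N\subset O'$, the path $G_0^{k_N}\circ\Psi_N\circ\dots\circ G_0^{k_1}\circ\Psi_1$ takes some point of $O$ into $O'$.

This remains true if a sufficiently short zero-input arc is inserted before every jump. The result is part of a solution of (1) with $\gamma\in\Gamma^\theta$, elapsed time at least $T$ and $\|u\|_\gamma\le b$. Apply (2) and shrink $O$ and $O'$. ∎

*Proof of Theorem 3.1.* Assume c). Applying (4) and (5) alternately gives
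$$
V(x(t))\le\max\{e^{-(t-t_0)}V(x(t_0)),\chi(\|u\|_\gamma)\}
$$
for every $\gamma\in\Gamma$. With (3), this proves b). Clearly b) implies a).

Assume a). For $k\in\mathbb Z$, choose $T_k\ge1$ with $\beta(2^{k+1},T_k)\le2^k$. Define $s_k$ by $s_0=0$ and $s_{k+1}=s_k+T_k$. Choose an increasing homeomorphism $r:\mathbb R\to(0,\infty)$ with
$$
\max\{\beta(r(s_{k+1}),0),\ \rho(r(s_{k+1}))\}=2^k .
$$

Call a path of duration $T$ *$s$-admissible* if it starts in the open ball of radius $r(s+T)$ and its inputs at elapsed time $t$ have norm at most $r(s+T-t)$. We call $s+T-t$ the *level* of the path at time $t$. Let $U_s$ be the set of endpoints of $s$-admissible paths. It is open, increases with $s$, and contains the open ball of radius $r(s)$.

Whenever an admissible path is at level $s_k$, its state has norm at most $2^k$. If the initial level is at most $s_{k+1}$, this follows from (6) and the choice of $r$. Otherwise it follows by downward induction on $k$, applying (6) between the levels $s_{k+1}$ and $s_k$. A further application of (6) gives
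$$
U_s\subset\{|\xi|\le\beta(2^{k+1},0)\}\qquad\text{for }s\le s_{k+1}.\tag{7}
$$

Let $W_s$ be the interior of $\overline{U_s}$, a bounded regular open set. A continuous open map that takes $U_s$ into $U_{s'}$ also takes $W_s$ into $W_{s'}$. Appending an arc to an admissible path therefore shows that, along the flow,
$$
x(0)\in W_{s+t},\quad \|u\|_\infty\le r(s)\quad\Longrightarrow\quad x(t)\in W_s.\tag{8}
$$

Appending a jump shows that $G(W_s,\mu)\subset W_s$ when $|\mu|\le r(s)$. These two sets have the same finite measure, so the first is dense in the second. Both are regular open sets. Hence
$$
G(W_s,\mu)=W_s\qquad\text{whenever }|\mu|\le r(s).\tag{9}
$$

Define $V(\xi)=\inf\{e^s:\xi\in W_s\}$, and define $\chi\in\mathcal K_\infty$ by $\chi(r(s))=e^s$. The sets $\{V<a\}$ are open, so $V$ is upper semicontinuous. We have $V(\xi)\le\chi(|\xi|)$, and (7) gives the lower bound in (3). Finally, (9) gives (4) and (8) gives (5). ∎

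The construction restricts the geometry of the jump map.

**Corollary 3.3.** *Under the equivalent conditions of Theorem 3.1, every $\xi\ne0$ lies on the boundary of a bounded $G_0$-invariant open neighborhood of the origin. In particular, no orbit of $G_0$ is dense in a nonempty open set. If $f(\xi,\mu)=f_0(\xi)+\mu$, these boundaries can be chosen to meet each nonzero orbit of $f_0$ exactly once.*

*Proof.* Let $V(\xi)=e^s$. By (8), $\Phi_t(\xi)\in W_s$ for all $t>0$, so $\xi\in\overline{W_s}$. If $\xi\in W_s$, then $\Phi_{-t}(\xi)\in W_s$ for small $t>0$. This gives $\xi\in W_{s-t}$, which is impossible. So $\xi$ lies in $\partial W_s$, which is invariant and nowhere dense.

By (3) and (5), every nonzero orbit of $f_0$ tends to $0$ forward in time and is unbounded backward. Hence it meets $\partial W_s$.

Suppose the input is additive, and let $\zeta\in\partial W_s$ and $t>0$. For $\zeta'\in W_s$ close to $\zeta$, the curve $\tau\mapsto\Phi_\tau(\zeta)+(1-\tau/t)(\zeta'-\zeta)$ solves the flow equation on $[0,t]$ with an input bounded by $r(s)$. By (8), $\Phi_t(\zeta)\in W_s$. So the orbit meets $\partial W_s$ only once. ∎

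Semicontinuity in Theorem 3.1 cannot be improved to continuity, even for smooth data.

**Example 1.** In the plane, let $f(\xi,\mu)=-\xi+\mu$ and $|\xi|_e=(\xi_1^2+\xi_2^2/4)^{1/2}$. Let $w(s)=e^{-1/s}$ for $s>0$. On $\{|\xi|<1\}$, let $G$ rotate by the angle $w(1-|\xi|^2)$. On $\{|\xi|_e>1\}$, let it rotate the coordinates $(\xi_1,\xi_2/2)$ by the angle $w(|\xi|_e^2-1)$. Elsewhere let it be the identity. This map is smooth and conservative.

Put $V=|\xi|^2$ if $|\xi|_e<1$, and $V=4|\xi|_e^2$ otherwise. Along the flow, each of the two norms is bounded by the larger of $2\|u\|_\infty$ and $e^{-t/2}$ times its initial value. Since $V\le4|\xi|_e^2$ everywhere, (3)–(5) hold with $\chi(r)=16r^2$.

A continuous first integral is constant on every curve that is rotated by an irrational multiple of $2\pi$. By continuity it is constant on $\{|\xi|=1\}$ and on $\{|\xi|_e=1\}$. These curves touch, so the integral has equal values at $(0,2)$ and $(0,1)$. It cannot satisfy both (3) and (5). ∘

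Under a rank condition, a first integral exists even if the ISS bounds are allowed to deteriorate as the dwell time decreases.

**Theorem 3.4.** *Let $G$ be conservative and stable, let $G_0$ be a $C^1$ diffeomorphism, and let $f_0$ be $C^1$. Suppose that, for all $\xi$ in a dense set, the vectors*
$$
\big(DG_0^k(\xi)\big)^{-1}f_0\big(G_0^k(\xi)\big),\qquad k\ge0,\tag{10}
$$
*span $\mathbb R^n$. Suppose that (1) is weakly ISS over $\Gamma_\theta$ for each $\theta>0$. Then there is an upper semicontinuous first integral that is nonincreasing along $\Phi_t$ and has nowhere dense level sets.*

The proof is given in Section V-A.

## IV. Necessary and Sufficient Conditions for Planar Twist Jumps

We now obtain conditions on the jump map alone. On the punctured plane we use the area coordinates $(q,y)\in(\mathbb R/\mathbb Z)\times(0,\infty)$ defined by
$$
\xi=\sqrt{y/\pi}\,(\cos2\pi q,\ \sin2\pi q).
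$$
We lift $q$ to $\mathbb R$ and write a fixed lift of $G$ as $(q,y)\mapsto(Q,Y)$.

An *invariant circle* is a $G$-invariant graph $y=\eta(q)$ of a continuous $1$-periodic function. A *twist annulus* is the compact region between two disjoint invariant circles, provided that near this region $G$ is an area- and orientation-preserving $C^1$ diffeomorphism with $\partial Q/\partial y>0$.

**Assumption 1.** $n=2$, the map $G$ is conservative and independent of the input, and every compact subset of the punctured plane lies in the interior of a twist annulus.

Such a map is stable, because its invariant circles confine its orbits.

**Definition 4.1.** The map $G$ is *integrable* if the punctured plane is a disjoint union of invariant circles, called *leaves*. In that case, write the leaf through the Cartesian point $(c,0)$, $c>0$, as $\ln|\xi|=\ell_c(q)$, and put
$$
d(c,c')=\max_q|\ell_c(q)-\ell_{c'}(q)|.
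$$
The map is *rectifiably integrable* if, in addition, the sums $\sum_i d(c_i,c_{i+1})$ are bounded over all partitions of each compact subinterval of $(0,\infty)$.

The first notion is known as $C^0$-integrability [14]. By Lemma 5.1 below, distinct leaves have distinct rotation numbers. Hence every invariant circle is a leaf and the foliation is unique.

The leaves are ordered and cover each ray, so $d$ is continuous by Dini's theorem. Let $H(\xi)$ be the label $c$ of the leaf through $\xi$, with $H(0)=0$. Then $H$ is a continuous, positive definite, proper first integral. If $\ell_c(q)$ is locally Lipschitz in $(c,q)$, the foliation is rectifiable.

Without integrability, frequent impulses hold the state away from the origin against any flow.

**Proposition 4.2.** *Let Assumption 1 hold and let $G$ not be integrable. Then there are a twist annulus $A$ and $\delta>0$ with the following property. Let $f$ be any flow map, and let $M>0$ bound $|f_0|$ within distance $\delta$ of $A$. If $\gamma$ is infinite and its gaps after $\tau_j$ are at most $\delta/M$, then some zero-input solution starting at time $\tau_j$ satisfies $x(\tau_k)\in A$ for all $k\ge j$.*

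Thus compensating a nonintegrable map at dwell time $\theta$ requires a flow speed above $\delta/\theta$ near a fixed annulus. The proof is given in Section V-B.

Call a class $\mathcal S$ *fine* if, for each $\theta>0$, some infinite $\gamma\in\mathcal S$ has only finitely many gaps larger than $\theta$. Examples are $\Gamma^\theta$, the class of equally spaced sequences, and the class consisting of the harmonic sequence alone. A *radial damping* is a flow map
$$
f(\xi,\mu)=-\kappa(|\xi|)\,\xi+\mu,\qquad\mu\in\mathbb R^2,
$$
where $\kappa\ge1$ is smooth and constant near $0$.

**Theorem 4.3.** *Under Assumption 1, the following are equivalent.*

a) *$G$ is integrable.*

b) *One radial damping makes (1) strongly ISS over every UIB class.*

c) *For some flow map and some fine class $\mathcal S$, all zero-input solutions with $\gamma\in\mathcal S$ and $t_0\ge0$ converge to the origin.*

*Proof.* Each equally spaced sequence forms a UIB class, so b) implies c). Proposition 4.2 shows that c) implies a).

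Assume a). By Lemma 5.1a), there is a continuous $\Lambda:(0,\infty)\to[0,\infty)$ such that $\ell_c$ is $\Lambda(r)$-Lipschitz whenever $|\ell_c(q)-\ln r|\le1$ for some $q$. Choose $\kappa$ with $\kappa(r)\ge1+\Lambda(r)$ for $r\ge1$. We can then choose $\nu,\chi\in\mathcal K_\infty$ such that
$$
\nu(r)\le\frac{r\kappa(r)}{2(1+\Lambda(r))},\qquad H(\xi)\ge\chi(b)\ \Longrightarrow\ \nu(|\xi|)\ge b .
$$

Let $c>0$ satisfy $c\ge\chi(\|u\|_\infty)$, and put $z_c=\ln|x|-\ell_c(q)$ along a flow arc. At almost every time at which $0\le z_c\le1$,
$$
\dot z_c\le-\kappa(|x|)+\big(1+\Lambda(|x|)\big)\frac{|u|}{|x|}\le-\frac12 .
$$
Hence $\{H\le c\}$ is forward invariant. Moreover, for $c'\ge c$ and $0\le t\le1$,
$$
H(x(0))\le c',\quad d(c,c')\le t/2\quad\Longrightarrow\quad H(x(t))\le c.\tag{11}
$$
Since jumps preserve $H$, every solution of (1) satisfies
$$
H(x(t))\le\max\{H(x(t_0)),\chi(\|u\|_\infty)\}.\tag{12}
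$$

In a UIB class, each unit interval contains a jump-free open interval of length $h=1/(\phi(1)+1)$. Given $0<\varepsilon<C$, choose $C=c_0>\dots>c_N=\varepsilon$ with $d(c_i,c_{i+1})\le h/2$. Replacing each $c_i$ by $\max\{c_i,\chi(\|u\|_\infty)\}$ does not increase these distances. Applying (11) $N$ times gives
$$
H(x(t_0))\le C,\quad t\ge t_0+N\quad\Longrightarrow\quad H(x(t))\le\max\{\varepsilon,\chi(\|u\|_\infty)\}.
$$

Let $\tilde\beta(C,T)$ be the supremum of the values $H(x(t))$ that exceed $\chi(\|u\|_\infty)$, over all solutions in the class with $H(x(t_0))\le C$ and all $t\ge t_0+T$. Take it to be $0$ if there are no such values. It is monotone in each argument, is at most $C$ by (12), and tends to $0$ as $T\to\infty$. It is therefore bounded by a $\mathcal{KL}$ function. This proves weak ISS, and strong ISS follows from [1, Proposition 2.3]. ∎

**Theorem 4.4.** *Under Assumption 1, the following are equivalent.*

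a) *$G$ is rectifiably integrable.*

b) *Some radial damping makes (1) weakly ISS over $\Gamma$.*

c) *Some flow map makes (1) weakly ISS over $\Gamma^\theta$ for some $\theta>0$.*

*Proof.* Assume a). Let $\lambda(c)$ be the signed $d$-length of the interval from $1$ to $c$. It is continuous, and $|\lambda(c')-\lambda(c)|\ge d(c,c')\ge|\ln(c'/c)|$. Thus $\lambda$ is an increasing homeomorphism onto $\mathbb R$.

Relabel the leaves by $e^{\lambda(c)}$, so that now $d(c,c')\le|\ln(c'/c)|$. Repeat the construction in the preceding proof. Then (11) gives
$$
H(x(t))\le\max\{e^{-t/2}H(x(0)),\chi(\|u\|_\infty)\}
$$
along flows for $t\le1$, and by iteration for all $t$. So $V=H^2$ satisfies Theorem 3.1c), which proves b). Clearly b) implies c).

Assume c). By Theorem 4.3, $G$ is integrable. Take $W_s$ and $V$ from the proof of Theorem 3.1. We first show that $V$ is constant on leaves.

Let $0\ne\xi\in W_s$. A short radial segment through $\xi$ lies in $W_s$ and meets all leaves with labels in an open interval $I\ni H(\xi)$. For $c<c'$ in $I$, consider the part of the segment between the leaves $c$ and $c'$. Its iterates stay in $W_s$ and between these leaves. Its endpoints have different rotation numbers, so a sufficiently high iterate meets every ray.

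Since $c$ and $c'$ are arbitrary, $W_s$ is dense in the open set $H^{-1}(I)$. Being regular, $W_s$ contains that set. Thus $V=v\circ H$ for some function $v$, which is positive on $(0,\infty)$.

Let $c<c'$. The zero-input flow from any point of leaf $c'$ converges to $0$, so it first meets leaf $c$ at some time $t>0$. By (5),
$$
t\le\ln v(c')-\ln v(c).
$$
In particular $v$ is strictly increasing, and the trajectory stays in $\{c\le H\le c'\}$ until time $t$.

Let $c,c'$ range over a fixed compact interval. Then $|\dot z_c|\le C$ along these arcs, by Lemma 5.1a) and the local boundedness of $f_0$. Since $z_c$ goes from $\ell_{c'}(q)-\ell_c(q)$ to $0$, we obtain
$$
d(c,c')\le C\big(\ln v(c')-\ln v(c)\big).
$$
The right-hand side telescopes over partitions, which proves a). ∎

The two theorems describe different sets of jump maps.

**Theorem 4.5.** *There is a $C^1$ diffeomorphism satisfying Assumption 1 that is integrable but not rectifiably integrable.*

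For this map, one flow gives strong ISS for every dwell time, together with the bound (12) over all of $\Gamma$. Yet no flow gives weak ISS over any $\Gamma^\theta$. The proof is given in Section V-C.

The obstruction in Proposition 4.2 can occur arbitrarily close to the origin.

**Example 2.** Let $G(\xi)=R\,(\xi_1,\ \xi_2+\xi_1^3)^{\mathsf T}$, where $R$ is the rotation by one radian. An area-preserving change of coordinates near $0$ brings $G$ to the Birkhoff normal form $z\mapsto e^{i(1+3|z|^2/8)}z+O(|z|^4)$. Moser's twist theorem [15] gives invariant circles in every neighborhood of an analytic area-preserving fixed point with such a nondegenerate normal form. Hence the origin is Lyapunov stable for $G$, and in these coordinates each of its neighborhoods contains a twist annulus.

There are finitely many periodic points of each period, an observation that goes back to Moser [16]. Indeed, an orbit is determined by its first coordinates $p_k$, which satisfy
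$$
p_{k+1}+p_{k-1}=2(\cos1)\,p_k-(\sin1)\,p_k^3 .
$$
A complex periodic solution with $M=\max_k|p_k|$ has $(\sin1)M^3\le4M$. The solutions of a given period thus form a bounded complex algebraic set, which is finite.

Lemmas 5.1 and 5.2 now apply in each of these annuli. Take any flow map, any infinite sequence whose gaps tend to zero, and any neighborhood of the origin. Then some zero-input solution starts in that neighborhood, at a sufficiently late time, and does not converge to $0$. In contrast, the linearized jump map $R$ with $\dot x=-x+u$ is weakly ISS over $\Gamma$. ∘

## V. Remaining Proofs

### A. Proof of Theorem 3.4

The ISS hypothesis makes $f_0$ forward complete. For $k\ge1$, put
$$
X_k(\xi,\mathbf t)=\Phi_{t_k}\circ G_0\circ\Phi_{t_{k-1}}\circ\dots\circ G_0\circ\Phi_{t_0}(\xi).
$$
Write $\xi\ll\zeta$ if $\zeta=X_k(\xi,\mathbf t)$ for some $k$ and some $\mathbf t\in(0,\infty)^{k+1}$ at which $\partial X_k/\partial\mathbf t$ has rank $n$. This relation is transitive, and it is open by the submersion theorem.

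The relation $\xi\ll\xi$ is impossible for $\xi\ne0$. It would produce a nonzero periodic solution whose impulse sequence lies in some $\Gamma_\theta$.

*Every nonempty open set $O$ contains a pair $\xi\ll\zeta$.* Shrink $O$ so that the vectors (10) with index at most some $p$ span at each of its points. Lemma 2.3 gives $k\ge\max\{p,1\}$ and $\xi\in O$ with $G_0^k(\xi)\in O$. At $\mathbf t=0$, the columns of $\partial X_k/\partial\mathbf t$ are the first $k+1$ vectors (10) multiplied by $DG_0^k(\xi)$. For small positive $\mathbf t$, the rank is therefore $n$ and the endpoint is in $O$.

Let $\mathcal R(\xi)=\{\zeta:\xi\ll\zeta\}$ and $V_0(\xi)=\mathfrak m(\mathcal R(\xi))$, where $\mathfrak m$ is the standard Gaussian measure. By openness and Fatou's lemma, $V_0$ is lower semicontinuous.

Clearly $\mathcal R(\Phi_t(\xi))\subset\mathcal R(\xi)$ for $t\ge0$. If $G_0(\xi)\ll\zeta$, then $G_0(\Phi_t(\xi))\ll\zeta$ for small $t>0$, so $\xi\ll\zeta$. Hence $V_0$ does not increase under $\Phi_t$ or $G_0$. The same holds for its upper semicontinuous envelope $V$, because these maps are local homeomorphisms.

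Suppose $V(G_0(\xi))<a<V(\xi)$. Then there is a nonempty open set $O$ near $\xi$ with $V_0>a$ on $O$ and $V_0<a$ on $G_0(O)$. It follows that $V_0<a$ on $G_0^k(O)$ for all $k\ge1$, contradicting Lemma 2.3. So $V$ is a first integral.

Finally, let $O$ be a nonempty open set not containing $0$. Using the claim above twice, we find nonempty open sets $O_1,O_2,O_3\subset O$ such that $\xi_1\ll\xi_2\ll\xi_3$ whenever $\xi_i\in O_i$. Then $O_2\subset\mathcal R(\xi_1)$. Also $\mathcal R(\xi_3)\subset\mathcal R(\xi_1)\setminus O_2$, since $\xi_3\not\ll\xi_3$. Consequently
$$
\sup_{O_3}V\le\inf_{O_1}V-\mathfrak m(O_2),
$$
and no level set of $V$ is dense in $O$. ∎

### B. Proof of Proposition 4.2

Fix a twist annulus $A$ with boundaries $\eta_-<\eta_+$. An invariant circle $\eta$ induces the increasing homeomorphism $g(q)=Q(q,\eta(q))$, with rotation number $\omega=\lim_k g^k(q)/k$. We write $g_\pm$ and $\omega_\pm$ for the boundaries.

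The first lemma collects classical facts (see [11]). We include a proof, which also introduces the generating function.

**Lemma 5.1.** a) *The invariant circles in $A$ are uniformly Lipschitz.*

b) *Two of them with different rotation numbers are disjoint, and the outer one has the larger number.*

c) *Two of them with the same rotation number intersect. They coincide if that number is irrational or if one of them consists of periodic points.*

*Proof.* a) Near $A$ we have $\partial Q/\partial y\ge c>0$ and $|\partial Q/\partial q|\le C$. If $q<q'$ are close and $\eta(q')<\eta(q)$, then
$$
0<g(q')-g(q)\le C(q'-q)-c\big(\eta(q)-\eta(q')\big).
$$
The inverse map twists in the opposite direction and gives the other bound.

b) A common point has only one rotation number. Also, $\eta<\hat\eta$ implies $g<\hat g$ and hence $\omega\le\hat\omega$.

c) The map $(q,y)\mapsto(q,Q)$ takes the lift of $A$ onto the strip $D=\{g_-(q)\le Q\le g_+(q)\}$. By area preservation, there is a function $S$ on $D$ with
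$$
y=-S_1(q,Q),\qquad Y=S_2(q,Q),\qquad S_{12}<0.\tag{13}
$$
Integrating $dS$ along a boundary circle shows that $S(q+1,Q+1)=S(q,Q)$.

Extend $S_{12}$ to a negative continuous function on $\mathbb R^2$, with the same periodicity and equal to $-1$ for large $|Q-q|$. On $D$, the function $S$ differs from $\int_0^q\int_0^QS_{12}$ by a sum $F_1(q)+F_2(Q)$. This formula extends $S$ to a $C^1$ function on $\mathbb R^2$ with the same periodicity. The extension grows quadratically in $|Q-q|$, and $S_1(q,\cdot)$ and $S_2(\cdot,Q)$ are strictly decreasing.

For an invariant circle $\eta$, put
$$
L_\eta(q,Q)=S(q,Q)-\int_q^Q\eta-K_\eta .
$$
Both partial derivatives vanish on the Lipschitz curve $Q=g(q)$. We choose the constant $K_\eta$ so that $L_\eta=0$ there. The derivative $\partial_qL_\eta=S_1(q,Q)-S_1(q,g(q))$ has the sign of $g(q)-Q$. So $L_\eta>0$ off that curve.

Let $\eta$ and $\hat\eta$ have rotation number $\omega$. The function
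$$
q\mapsto L_{\hat\eta}(q,g(q))=K_\eta-K_{\hat\eta}-\int_q^{g(q)}(\hat\eta-\eta)
$$
is continuous, periodic and nonnegative. Its average along any orbit of $g$ is $K_\eta-K_{\hat\eta}-\omega\int_0^1(\hat\eta-\eta)$. Exchanging the circles changes the sign of this number, so it is zero. The function therefore vanishes somewhere, and also at every periodic point of $g$. Its zeros are the points where $\eta=\hat\eta$. This proves c) except in the irrational case.

If the circles intersect but differ, $G$ permutes the open regions enclosed between them. It preserves their areas, so some region is periodic. The endpoints of the arc over which that region lies are then periodic, and $\omega$ is rational. ∎

In particular, $\omega_-<\omega_+$.

**Lemma 5.2.** *Let $a\in\mathbb Z$ and $b\in\mathbb N$ satisfy $\omega_-<a/b<\omega_+$. Suppose that no invariant circle in $A$ with rotation number $a/b$ consists of periodic points. Then there is $\delta>0$ with the following property. If $P_0,P_1,\dots$ are continuous maps on $A$ that move each point by at most $\delta$, then there are $z_k\in A$ with*
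$$
z_{k+1}=P_k(G(z_k)),\qquad k\ge0 .
$$

*Proof.* We work in the lifted coordinates and with the extended function $S$. Put
$$
E(p,q,r)=S_2(p,q)+S_1(q,r).
$$
This is strictly decreasing in $p$ and in $r$. Call a sequence *stationary* if $E(q_{k-1},q_k,q_{k+1})=0$ at every index that has two neighbors.

*Step 1: If $(q_k)_{k\ge0}$ is stationary and $q_k-ka/b$ is bounded, then $g_-(q_0)<q_1<g_+(q_0)$.*

If $q_k\ge g_+(q_{k-1})$, then
$$
-S_1(q_k,q_{k+1})=S_2(q_{k-1},q_k)\ge S_2(g_+^{-1}(q_k),q_k)=-S_1(q_k,g_+(q_k)),
$$
so $q_{k+1}\ge g_+(q_k)$. Thus $q_1\ge g_+(q_0)$ would give $q_k\ge g_+^k(q_0)$ for all $k$, and hence $a/b\ge\omega_+$. The other inequality is proved in the same way.

*Step 2: Barriers.*

On the space of sequences with $q_{k+b}=q_k+a$, consider
$$
\mathcal W=\sum_{k=0}^{b-1}S(q_k,q_{k+1}),\qquad\frac{\partial\mathcal W}{\partial q_k}=E(q_{k-1},q_k,q_{k+1}).
$$
Its minimizers form a nonempty, shift-invariant set that is compact modulo integer translations.

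Since $S_{12}<0$, the termwise minimum and maximum of two sequences satisfy $\mathcal W(q\wedge q')+\mathcal W(q\vee q')\le\mathcal W(q)+\mathcal W(q')$. If $q$ and $q'$ are minimizers, then $q\wedge q'$ and $q\vee q'$ are therefore ordered stationary sequences. If they agree at one index, strict monotonicity of $E$ makes them agree at the neighboring indices, and so everywhere. Hence a minimizer is determined by $q_0$.

Suppose that every real number is the value $q_0$ of a minimizer. By compactness, the minimizer depends continuously on $q_0$. By Step 1 and (13), the graph $y=-S_1(q_0,q_1)$ is then an invariant circle in $A$ made of periodic points, with rotation number $a/b$. This is excluded. So some value $t$ is omitted, and with it $t+1$.

On the slab $t\le q_0\le t+1$, the function $\mathcal W$ grows quadratically, and its minimum over the boundary exceeds its minimum over the slab. For small $\varepsilon>0$, both functions $\mathcal W\mp\varepsilon\sum_{k=0}^{b-1}q_k$ therefore have interior minimizers $q^\pm$ on the slab. They satisfy
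$$
E(q^\pm_{k-1},q^\pm_k,q^\pm_{k+1})=\pm\varepsilon\qquad\text{for all }k.
$$
Adding an integer to $q^+$, we arrange that $q^-_k<q^+_k$ for all $k$.

*Step 3: A perturbed orbit between the barriers.*

Write $P_k=\mathrm{id}+(e_k^1,e_k^2)$. Extend $e_k^1$ and $e_k^2$ continuously to $\mathbb R^2$, keeping the bound $\delta$. Fix $q_0=q_0^-$, and take as unknowns $q_{k+1}\in[q^-_{k+1},q^+_{k+1}]$ and $w_k\in[-\delta,\delta]$ for $k\ge0$. Put
$$
Q_k=q_{k+1}-w_k,\qquad y_k=-S_1(q_k,Q_k),\qquad Y_k=S_2(q_k,Q_k).
$$
We solve
$$
w_k-e^1_k(Q_k,Y_k)=0,\qquad Y_k+e_k^2(Q_k,Y_k)-y_{k+1}=0.\tag{14}
$$

The first left-hand side is nonnegative at $w_k=\delta$ and nonpositive at $w_k=-\delta$. For small $\delta$, the second differs from $E(q_k,q_{k+1},q_{k+2})$ by less than $\varepsilon$, uniformly in $k$. By the monotonicity of $E$, it is positive at $q_{k+1}=q^+_{k+1}$ and negative at $q_{k+1}=q^-_{k+1}$.

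Subtract these left-hand sides from $w_k$ and $q_{k+1}$, respectively, and project the results onto their intervals. This defines a continuous self-map of a product of compact intervals. By the Schauder–Tychonoff theorem it has a fixed point. The boundary signs force (14) at that point.

*Step 4: For small $\delta$, all pairs $(q_k,Q_k)$ lie in $D$.*

Otherwise, take counterexamples with $\delta\to0$. Shift the index and translate by an integer so that $(q_0,Q_0)\notin D$ and $q_0\in[0,1)$. The barriers bound $|q_k-q_0-ka/b|$ uniformly. A diagonal subsequence then converges to a stationary sequence that contradicts Step 1.

Hence $z_k=(q_k,y_k)$ lies in $A$ and $G(z_k)=(Q_k,Y_k)$. Equations (14) say that $z_{k+1}=P_k(G(z_k))$. ∎

*Proof of Proposition 4.2.* Suppose that the hypotheses of Lemma 5.2 fail for every twist annulus and every rational in its interval $(\omega_-,\omega_+)$. Then each such rational has a circle of periodic points. By Lemma 5.1a), the Arzelà–Ascoli theorem and the continuity of rotation numbers, every $\omega\in(\omega_-,\omega_+)$ has an invariant circle $\eta_\omega$.

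This circle is unique, by Lemma 5.1c) applied in larger annuli. Uniqueness and compactness make it continuous in $\omega$, and it increases strictly with $\omega$. The boundaries of any twist annulus lie in the interior of a larger one, so they belong to this family. The circles $\eta_\omega$ thus partition the punctured plane, contrary to the hypothesis.

Hence Lemma 5.2 applies in some annulus $A$. After reducing $\delta$, we may measure displacements in the Euclidean norm. The flow maps over the gaps following $\tau_j$ move points of $A$ by at most $\delta$. Take them as the maps $P_k$ and start from $x(\tau_j)=G(z_0)$. Then $x(\tau_{j+k})=G(z_k)\in A$ for all $k\ge0$. ∎

### C. Proof of Theorem 4.5

Let $G^*(q,y)=(q+y,y)$. Its derivative is $B=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, and $\|B^{\pm1}\|<2$. We conjugate $G^*$ so that its leaves spread apart along many short orbit segments. The logarithmic cutoff in Step 2 below is a standard device of $C^1$ perturbation theory.

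**Lemma 5.3.** *Let $I\subset(1,2)$ be an open interval and let $\delta>0$. There is a smooth area-preserving diffeomorphism $\Psi$, compactly supported in the band $\{y\in I\}$, such that:*

i) *$F=\Psi\circ G^*\circ\Psi^{-1}$ satisfies $\|DF-B\|\le\delta$ everywhere;*

ii) *the curves $\Psi(\{y=c\})$ are graphs of functions $\eta_c$, and $\int_I\max_q\partial_c\eta_c(q)\,dc\ge1$.*

*Proof.* Let $K=2/|I|$, where $|I|$ is the length of $I$.

*Step 1: Linear models.* For integers $N\ge1$ and $L\ge2N$, for $0\le j\le L$ and for $\lambda\in[0,1]$, put
$$
a_j=K^{-\lambda\max\{0,\,1-|j-N|/N\}},\qquad\vartheta=\frac{L}{\sum_{j=0}^{L-1}(a_ja_{j+1})^{-1}} .
$$
Let $b_0=0$ and $b_{j+1}=b_j-1+\vartheta/(a_ja_{j+1})$, so that $b_L=0$. Define
$$
M_j(\lambda)=\begin{pmatrix}a_j&a_jb_j\\0&1/a_j\end{pmatrix}.
$$
Then $M_0(\lambda)$, $M_L(\lambda)$ and $M_j(0)$ are the identity, and
$$
M_{j+1}BM_j^{-1}=\begin{pmatrix}a_{j+1}/a_j&\vartheta\\0&a_j/a_{j+1}\end{pmatrix}.
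$$
The diagonal entries lie between $K^{-1/N}$ and $K^{1/N}$, and $L/(L+2NK^2)\le\vartheta\le1$. Choose $N$, and then $L$, so that this matrix is within $\delta/2$ of $B$ for all $j$ and $\lambda$.

*Step 2: Localization.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\varepsilon>0$, put $\lambda(z)=\psi(\varepsilon\ln|z|)$ on $\mathbb R^2$, with $\lambda(0)=1$.

The path $t\mapsto M_j(t\lambda)$ is generated by a Hamiltonian $h_j(t,\lambda,z)$ that is quadratic in $z$ and vanishes for $\lambda=0$. Let $\Psi_j$ be the time-one map of $h_j(t,\lambda(z),z)$. It preserves area, is supported in the open unit disc, and equals $M_j(1)$ near $0$. Both $\Psi_0$ and $\Psi_L$ are the identity.

We have $D^i\lambda(z)=O(\varepsilon|z|^{-i})$ for $i=1,2$. The Hamiltonian vector field is therefore $O(|z|)$, and its derivative differs by $O(\varepsilon)$ from that of the linear field with $\lambda$ frozen. Along a trajectory, $\ln|z|$ changes by $O(1)$, so $\lambda$ changes by $O(\varepsilon)$. Gronwall's inequality for the variational equation gives
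$$
D\Psi_j(z)=M_j(\lambda(z))+O(\varepsilon)
$$
uniformly in $z$. Also $\lambda(Bz)=\lambda(z)+O(\varepsilon)$.

Fix $\varepsilon$ so small that the derivative of each $\Psi_{j+1}\circ B\circ\Psi_j^{-1}$ is within $\delta$ of $B$, and the upper left entry of each $D\Psi_j$ is positive. Choose $\varrho\in(0,1)$ such that $\Psi_N=M_N(1)$ on $\{|z|\le\varrho\}$.

*Step 3: Placement.* Choose a compact set $I'\subset I$ of measure at least $|I|/2$ that contains no rational with denominator at most $L$. For small $\sigma>0$, take a maximal $\varrho\sigma$-separated subset $\{y_i\}$ of $I'$. We choose angles $q_i$ successively so that the discs of radius $4\sigma$ about the points
$$
z_{ij}=(q_i+jy_i,\ y_i),\qquad0\le j\le L,
$$
are pairwise disjoint in the cylinder.

For small $\sigma$ these discs lie in the band, and those with the same $i$ are disjoint by the choice of $I'$. At most $1+16/\varrho$ earlier indices $i'$ have $|y_i-y_{i'}|\le8\sigma$. Each excludes a set of angles $q_i$ of measure at most $16\sigma(L+1)^2$. So the choice is possible for small $\sigma$.

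Define $\Psi(z_{ij}+\sigma z)=z_{ij}+\sigma\Psi_j(z)$ for $|z|\le1$, and let $\Psi$ be the identity elsewhere. Within distance $2\sigma$ of a point $z_{ij}$ with $j<L$, the map $F$ is a rescaled copy of $\Psi_{j+1}\circ B\circ\Psi_j^{-1}$. Elsewhere $F=G^*$. This proves i).

The first component $\Psi^1$ satisfies $\partial_q\Psi^1>0$, so horizontal circles are mapped to graphs. Since $\det D\Psi=1$, we have $\partial_c\eta_c=1/\partial_q\Psi^1$ at corresponding points. For $c\in I'$, the circle $y=c$ passes within $\varrho\sigma$ of some $z_{iN}$, where $\partial_q\Psi^1=1/K$. The integral in ii) is therefore at least $K|I|/2=1$. ∎

*Proof of Theorem 4.5.* For $k\ge1$, apply Lemma 5.3 with $I_k=(1+2^{-k},1+2^{1-k})$ and $\delta=2^{-k}$, obtaining maps $F_k$. Let $G=F_k$ on the $k$th band and $G=G^*$ elsewhere.

The differences $F_k-G^*$ have disjoint supports, and their sum converges in $C^1$. Each band is mapped onto itself. Hence $G$ is an area-preserving $C^1$ diffeomorphism with $\partial Q/\partial y\ge1/2$. Near the origin it equals $G^*$, which is smooth in Cartesian coordinates.

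The graphs from ii), together with the round circles outside the bands, are invariant and partition the punctured plane. Thus $G$ satisfies Assumption 1 and is integrable.

By ii), the curve $c\mapsto\eta_c$ has length at least $1$ in the supremum norm over each band. On $\{1\le y\le2\}$, that norm gives a distance comparable to $d$. The leaves in this annulus therefore have infinite total $d$-length. ∎

## VI. Conclusions

For time-invariant systems with volume-preserving jumps, weak ISS under a maximum dwell time is equivalent to the existence of a semicontinuous Lyapunov function that the jumps conserve above an input-dependent level. For planar twist maps satisfying Assumption 1, integrability decides whether one flow can withstand every dwell time. Rectifiable integrability decides whether it can do so with common bounds.

Three limitations remain. The criteria on the jump map alone require the planar twist assumption. The example separating the two integrability conditions is only $C^1$. For weak ISS over the harmonic sequence alone, we have shown under Assumption 1 that integrability is necessary and rectifiable integrability is sufficient, but we have not determined the exact condition.

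## References

[1] J. L. Mancilla-Aguilar and H. Haimovich, "Uniform input-to-state stability for switched and time-varying impulsive systems," arXiv:1904.03440.

[2] J. P. Hespanha, D. Liberzon and A. R. Teel, "Lyapunov conditions for input-to-state stability of impulsive systems," *Automatica*, vol. 44, 2008.

[3] S. Dashkovskiy and A. Mironchenko, "Input-to-state stability of nonlinear impulsive systems," *SIAM J. Control Optim.*, vol. 51, 2013.

[4] J. L. Mancilla-Aguilar, H. Haimovich and P. Feketa, "Uniform stability of nonlinear time-varying impulsive systems with eventually uniformly bounded impulse frequency," arXiv:1912.04343.

[5] H. Haimovich and J. L. Mancilla-Aguilar, "Nonrobustness of asymptotic stability of impulsive systems with inputs," arXiv:1910.07610.

[6] C. Cai and A. R. Teel, "Characterizations of input-to-state stability for hybrid systems," *Systems Control Lett.*, vol. 58, 2009.

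[7] S. Ahmed, P. Bachmann and S. Trenn, "Lyapunov characterization for ISS of impulsive switched systems," arXiv:2410.22521.

[8] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560.

[9] C. Lobry, "Controllability of nonlinear systems on compact manifolds," *SIAM J. Control*, vol. 12, 1974.

[10] R. Geroch, "Domain of dependence," *J. Math. Phys.*, vol. 11, 1970.

[11] J. N. Mather and G. Forni, "Action minimizing orbits in Hamiltonian systems," in *Transition to Chaos in Classical and Quantum Mechanics*, Lecture Notes in Math. 1589, Springer, 1994.

[12] S. B. Angenent, "Monotone recurrence relations, their Birkhoff orbits and topological entropy," *Ergodic Theory Dynam. Systems*, vol. 10, 1990.

[13] W.-X. Qin and Y.-N. Wang, "Invariant circles and depinning transition," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

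[14] M.-C. Arnaud and M. Zavidovique, "On the transversal dependence of weak K.A.M. solutions for symplectic twist maps," arXiv:1809.02372.

[15] C. L. Siegel and J. K. Moser, *Lectures on Celestial Mechanics*, Springer, 1971.

[16] J. Moser, "On the integrability of area preserving Cremona mappings near an elliptic fixed point," *Bol. Soc. Mat. Mexicana*, vol. 5, 1960.
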